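\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\KK{{\mathbb K}}
\def\TT{{\mathbb T}}
\def\Op{{\mathcal A}}
\def\Opb{\boldsymbol{\mathcal A}}
\def\Ab{\boldsymbol{A}}
\def\gmin{\gamma_{\min}}
\def\gmax{\gamma_{\max}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Far-Field Ranks of Expected Solution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study low-rank approximation of off-diagonal blocks of the expected solution operator of a uniformly elliptic diffusion problem in dimension $d\ge2$. If the coefficient is a fixed constant outside two separated interior inclusions, and its restrictions to the inclusions are independent, then the block that couples them has rank at most $\exp(C|\log\delta|^{1-1/d})$ at accuracy $\delta$. A single scalar two-phase random medium attains this bound for all small $\delta$, up to the value of $C$. Averaging can therefore destroy the polylogarithmic ranks of the individual realizations even in this case. Under a finite range of dependence alone, the worst-case rank is at least a power of $1/\delta$. Over all matrix-valued random coefficients with given ellipticity bounds, it is of exact order $\delta^{-d/(d+2)}$.
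\end{abstract}
\maketitle

\section{Introduction}
Let $\Opb(\omega)=-\operatorname{div}(\Ab(\omega)\nabla\,\cdot\,)$ be a uniformly elliptic operator with a rough random coefficient on a domain $D\subset\R^d$. The mean response to a deterministic source is given by the expected solution operator
\[
\Op^{-1}:=\E[\Opb(\omega)^{-1}].
\]
Feischl and Peterseim \cite{FP} proved, for $d\le3$ and every distribution of $\Ab$, that this operator lies within $\delta$ of a Haar matrix with $\mathcal O(|\log\delta|^{2d+1}\delta^{-d})$ nonzero entries, in the operator norm on $L^2(D)$. Their hyperbolic cross truncation takes no advantage of the distance between source and observation. For a single realization, this distance is worth a great deal. Bebendorf and Hackbusch \cite{BH} showed that the block of $\Opb(\omega)^{-1}$ between separated sets $D_1,D_2\subset D$ lies within $\delta$ of an operator of rank $\mathcal O(|\log\delta|^{d+1})$. Exponential convergence of this kind underlies hierarchical matrices and the recovery of solution operators from polylogarithmically many solves \cite{BHT,SO}.

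This paper asks how far the compression of $\Op^{-1}$ can be improved in that direction, particularly when distant parts of the medium are independent. Let
\[
F:=\chi_{D_1}\Op^{-1}\chi_{D_2}\colon L^2(D_2)\to L^2(D_1)
\]
and let $\rank_\delta F$ be the least rank of an operator within $\delta$ of $F$. Suppose that $d\ge2$, that $\Ab$ is the identity outside two interior inclusions $D_1$ and $D_2$, and that its restrictions to them are independent. Our main result is that, in the worst case,
\begin{equation}\label{e:main}
\log\rank_\delta F\simeq|\log\delta|^{1-1/d}
\end{equation}
(see Theorems~\ref{t:upper} and~\ref{t:lower}). The rank thus grows more slowly than any power of $1/\delta$ and faster than any power of $|\log\delta|$. The lower bound holds for one scalar two-phase medium and all small $\delta$, and the contrast may be arbitrarily close to one. For this medium, a hierarchical matrix needs asymptotically more storage than the sparse matrix of \cite{FP} (see Remark~\ref{r:H}).

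The deterministic material between the inclusions matters. If we only assume a finite range of dependence, however short, the worst-case rank is at least a power of $1/\delta$ (see Theorem~\ref{t:range}). With no assumption on the distribution, which is the setting of \cite{FP}, it is of exact order $\delta^{-d/(d+2)}$ (see Theorem~\ref{t:general}). In these last two lower bounds, the distribution is allowed to depend on $\delta$.
\medskip

Averaged Green's functions of i.i.d.\ lattice models have been studied in \cite{Bourgain,KL} and recently in \cite{BL,CD}. These works concern decay and regularity at large scales. Closer to our question is the preprint \cite{LZZ}, whose Theorem~2.4 asserts that the approximation space of \cite{BH} can be chosen independently of $\omega$. This would give $F$ a polylogarithmic rank, so by \eqref{e:main} the assertion cannot hold in that generality. Holomorphic dependence on parameters is a standard source of separable approximations \cite{CDS}, and Bachmayr and Cohen \cite{BC} observed that a truncated expansion can have a much smaller rank than its number of monomials. Our upper bound uses both ideas. We are not aware of earlier bounds of the form \eqref{e:main} for expected solution operators.
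\medskip

The upper bound comes from writing the interaction of the two inclusions as a quotient of determinants, each of which separates into few products (see Section~\ref{s:upper}). The lower bound is based on multiple scattering by small balls (see Section~\ref{s:balls}). Two sheets of $n=\ell^{d-1}$ balls that almost touch interact with rank $2^{n-1}$ at accuracy $e^{-Cn}$. We pull the sheets apart by analytic continuation of a determinant, which keeps the rank and changes the accuracy to $e^{-C\ell n}$ (see Section~\ref{s:gap}). Tiny markers then convert a large rank with respect to the configuration into a large rank with respect to the spatial variables (see Section~\ref{s:markers}). Dependent coefficients are treated in Section~\ref{s:dep}.
\medskip

We now fix the setting. Let $D\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Let $D_1,D_2$ be nonempty open sets whose closures are disjoint and contained in $D$. A random coefficient $\Ab$ is a Bochner-measurable map into $L^\infty(D;\R^{d\times d}_{\rm sym})$ with $\gmin I\le\Ab(\omega)\le\gmax I$. We normalize the bounds so that $0<\gmin<1<\gmax$. The operator $\Opb(\omega)$ maps $V:=H^1_0(D)$ to its dual. We say that $\Ab$ has \emph{independent inclusions} if $\Ab=I$ outside $D_1\cup D_2$ and the restrictions $\Ab|_{D_1}$ and $\Ab|_{D_2}$ are independent.

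The $L^2$ inner product is $(\cdot,\cdot)$, the unit ball is $B$, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. Unless stated otherwise, the constants $c,C>0$ depend only on $D,D_1,D_2,\gmin,\gmax$. We shall use the inequality
\begin{equation}\label{e:subadd}
\rank_{\delta+\delta'}(F+F')\le\rank_\delta F+\rank_{\delta'}F'.
\end{equation}
Moreover, orthogonal families $f_i\in L^2(D_1)$ and $f_j'\in L^2(D_2)$ satisfy
\begin{equation}\label{e:test}
\sigma_k\big([(f_i,Ff_j')]_{ij}\big)\le\sigma_k(F)\max_i\|f_i\|_{L^2}\max_j\|f_j'\|_{L^2}.
\end{equation}

\section{Separation of independent inclusions}\label{s:upper}
Let $\Ab$ have independent inclusions. Put $a_0:=\gmin$ on $D_1\cup D_2$ and $a_0:=1$ elsewhere, and equip $V$ with the deterministic inner product $\langle u,v\rangle:=(a_0\nabla u,\nabla v)$. Let $V_i$ be the orthogonal complement of $\{v\in V:v=0\text{ on }D_i\}$ and let $P_i$ be the orthogonal projection onto $V_i$.

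\begin{lemma}\label{l:sv}
The singular values $s_j\le1$ of $P_1\colon V_2\to V_1$ satisfy $s_j\le C\exp(-cj^{1/(d-1)})$.
\end{lemma}
\begin{proof}
Take $\eta\in C_c^\infty(D\setminus\overline{D_2})$ with $\eta=1$ near $\overline{D_1}$. For $u\in V_1$ and $v\in V_2$ we have $\langle u,(1-\eta)v\rangle=0=\langle\eta u,v\rangle$. Hence
\begin{equation}\label{e:green}
\langle u,v\rangle=\langle u,\eta v\rangle-\langle\eta u,v\rangle=\int_D\nabla\eta\cdot(v\nabla u-u\nabla v)\,dx.
\end{equation}
Cover $\operatorname{supp}\nabla\eta$ by finitely many balls whose doubles lie in $D\setminus(\overline{D_1}\cup\overline{D_2})$, where $v$ is harmonic. Require the Taylor polynomials of $v$ of degree $k$ to vanish at all centers. These polynomials are harmonic, so this amounts to at most $Ck^{d-1}$ linear conditions. Homogeneous harmonic polynomials of different degrees are $H^1$-orthogonal on balls. The $H^1$ norm of such a $v$ on each ball is therefore at most $2^{-k}$ times its norm on the doubled ball. By \eqref{e:green}, $\|P_1v\|\le C2^{-k}\|v\|$, and the min-max principle gives the claim.
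\end{proof}

Define $W_i$ on $V$ by $\langle W_iu,v\rangle:=\int_{D_i}(\Ab-\gmin I)\nabla u\cdot\nabla v\,dx$, and let $T_i:=W_i(1+W_i)^{-1}$. The operator $T_i$ depends only on $\Ab|_{D_i}$ and satisfies
\[
T_i=P_iT_iP_i,\qquad 0\le T_i\le\gamma:=1-\gmin/\gmax<1.
\]
For $f_i\in L^2(D_i)$, let $\hat f_i\in V_i$ be the Riesz representative of $(f_i,\cdot)$, and put $u_i:=(1+W_i)^{-1}\hat f_i\in V_i$. The identity $1+W_1+W_2=(1+W_2)(1-T_2T_1)(1+W_1)$ gives
\[
(f_1,\Opb^{-1}f_2)=\langle u_1,(1-T_2T_1)^{-1}u_2\rangle.
\]
Let $\varphi_j\in V_1$ and $\psi_j\in V_2$ be singular vectors for Lemma~\ref{l:sv}, and set
\[
X_{jk}:=\langle T_1\varphi_j,\varphi_k\rangle,\quad x_j:=\langle u_1,\varphi_j\rangle,\qquad
Y_{jk}:=\langle T_2\psi_j,\psi_k\rangle,\quad y_j:=\langle u_2,\psi_j\rangle.
\]
With the weights $w_j:=\lceil j^{1/(d-1)}\rceil$ and a complex variable $z$, define
\[
S_z:=\diag(s_jz^{w_j}),\qquad\Phi(z):=x^TS_z(1-YS_zXS_z)^{-1}y.
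\]
Since $\langle u_1,(T_2T_1)^mu_2\rangle=x^TS_1(YS_1XS_1)^my$ for all $m$, we have $\Phi(1)=(f_1,\Opb^{-1}f_2)$. Let $\Phi_k$ be the Taylor polynomial of $\Phi$ of degree $k\ge1$ at $z=0$.

\begin{lemma}\label{l:sep}
The value $\Phi_k(1)$ is a sum of at most $\exp(Ck^{1-1/d})$ products $p(X,x)\,p'(Y,y)$. Here $p$ and $p'$ are deterministic polynomials in finitely many entries, and they are linear in $x$ and $y$, respectively.
\end{lemma}
\begin{proof}
Indices with $w_j>k$ do not contribute to $\Phi_k$, so we may take all matrices to be finite. For a multi-index $\alpha$, write $s_z^\alpha:=\prod_j(s_jz^{w_j})^{\alpha_j}$, and identify sets of indices with their indicator functions. Put $Z:=YS_zXS_z$. Let $\hat Y$ be $Y$ with $y$ added as column $0$, and let $\hat X$ be $X$ with $x^T$ added as row $0$. Then
\[
(1-\Phi(z))\det(1-Z)=\det(1-Z-yx^TS_z)=\det\big(1-\hat Y\diag(1,S_z)\hat XS_z\big).
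\]
Expand the right-hand side in principal minors and apply the Cauchy--Binet formula. The terms that do not use the index $0$ sum to $\det(1-Z)$. Hence
\begin{equation}\label{e:num}
\Phi(z)\det(1-Z)=\sum_{\#I=\#J+1}(-1)^{\#J}s_z^Is_z^J\,\det\hat X_{J\cup\{0\},I}\,\det\hat Y_{I,J\cup\{0\}},
\end{equation}
where $I,J$ are sets of positive indices. The two minors are linear in $x$ and $y$, respectively. For the denominator we use MacMahon's identity in terms of symmetric tensor powers. For small $z$, it reads
\begin{equation}\label{e:den}
\frac1{\det(1-Z)}=\sum_{m\ge0}\tr\Sym^mZ
=\sum_{m\ge0}\sum_{|\alpha|=|\beta|=m}s_z^\alpha s_z^\beta\,(\Sym^mX)_{\beta\alpha}(\Sym^mY)_{\alpha\beta}.
\end{equation}
Multiplying \eqref{e:num} by \eqref{e:den} expresses $\Phi_k(1)$ as a sum of at most $P(k)^4$ products of the required form, where $P(k):=\#\{\alpha:\sum_jw_j\alpha_j\le k\}$. The classical generating function bound for partitions gives, for every $t>0$,
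\[
\log P(k)\le tk-\sum_{j\ge1}\log(1-e^{-tw_j})=tk+\sum_{m\ge1}\frac1m\sum_{j\ge1}e^{-mtw_j}
\le tk+\frac{(d-1)!}{t^{d-1}}\sum_{m\ge1}m^{-d}.
\]
The choice $t=k^{-1/d}$ finishes the proof.
\end{proof}

\begin{theorem}\label{t:upper}
If $\Ab$ has independent inclusions, then
\[
\rank_\delta F\le\exp\big(C|\log\delta|^{1-1/d}\big)\qquad\text{for all }0<\delta\le1/2.
\]
The constant $C$ does not depend on the distribution of $\Ab$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:sv}, there is $r_1>1$ such that $\|S_z\|\le\gamma^{-1/2}$ for $|z|\le r_1$. In this disc $\|YS_zXS_z\|\le\gamma$, so $\Phi$ is holomorphic and bounded by $C\|f_1\|_{L^2}\|f_2\|_{L^2}$. Cauchy's estimates yield
\[
|(f_1,\Opb^{-1}f_2)-\Phi_k(1)|\le Cr_1^{-k}\|f_1\|_{L^2}\|f_2\|_{L^2}
\]
for every realization. By independence, each product in Lemma~\ref{l:sep} has expectation $\E[p(X,x)]\,\E[p'(Y,y)]$. This is a bounded linear functional of $f_1$ times one of $f_2$. Thus $\E[\Phi_k(1)]$ is a bilinear form of rank at most $\exp(Ck^{1-1/d})$, and it suffices to take $k\simeq|\log\delta|$.
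\end{proof}

\section{Multiple scattering by small balls}\label{s:balls}
This section collects formulas for media with small spherical inclusions, in the form that we need. The technique is classical; see \cite{AK}. Put $\tau:=\gmax-1$. A \emph{two-phase coefficient} is a scalar function $a=1+\tau\chi_E$, where $E$ is a finite union of disjoint closed balls in $D$.

For $Q\in L^2(D)^d$, let $\Gamma_aQ:=\nabla u$, where $u\in V$ solves $(a\nabla u,\nabla v)=(Q,\nabla v)$ for all $v\in V$. Let $\Gamma$ be the orthogonal projection of $L^2(\R^d)^d$ onto gradient fields. Both operators are symmetric and lie between $0$ and $1$. Away from the diagonal, $\Gamma$ has the kernel $K(x-y)$ with
\[
K(x):=c_d\,|x|^{-d-2}\big(|x|^2I-d\,xx^T\big),\qquad c_d:=|\partial B|^{-1}.
\]
The matrix $K(x)$ is invertible, and
\begin{equation}\label{e:plane}
K(x)e_d=c_d|x|^{-d}e_d\qquad\text{if }x\perp e_d.
\end{equation}

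If $Q$ is supported in $U:=D\setminus E$, then $(\Gamma_a-\Gamma)Q$ is free of curl and divergence in $U$, and hence harmonic there. By symmetry and the mean value property, $\Gamma_a-\Gamma$ has a kernel $k_a$ on $U\times U$ that is harmonic in each variable and satisfies
\begin{equation}\label{e:ka}
|k_a(x,y)|\le C\dist(x,\partial U)^{-d/2}\dist(y,\partial U)^{-d/2}.
\end{equation}
In particular, $k_a$ is real-analytic. Set $K_a(x,y):=K(x-y)+k_a(x,y)$, and write $K_D,k_D$ when $a\equiv1$. Thus $K_D=\nabla_x\nabla_y^TG$ for the Green's function $G$ of the Laplacian. For fixed $x$, the analytic function $\det K_D(x,\cdot)$ is nonzero near $x$. Since $D\setminus\{x\}$ is connected,
\begin{equation}\label{e:generic}
K_D(x,y)\text{ is invertible for all $y$ in a dense open subset of $D$.}
\end{equation}

Now add disjoint balls $z_i+R\overline B\subset U$, $i\in I$. Let $\chi$ be the indicator function of their union and let $\tilde a:=a+\tau\chi$. Solving the equation $\Gamma_{\tilde a}=\Gamma_a-\tau\Gamma_a\chi\Gamma_{\tilde a}$ gives
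\begin{equation}\label{e:resolvent}
\Gamma_{\tilde a}=\Gamma_a-\Gamma_a\chi\TT\chi\Gamma_a,\qquad
\tau^2\chi\Gamma_{\tilde a}\chi=\tau-\TT,\qquad\TT:=(\tau^{-1}+\chi\Gamma_a\chi)^{-1},
\end{equation}
where $\TT$ acts on fields on the new balls. Rescale each ball to $B$. On $\bigoplus_{i\in I}L^2(B)^d$ we then have
\begin{equation}\label{e:TT}
\TT=(T^{-1}+R^d\KK)^{-1},\qquad T:=(\tau^{-1}+\chi_B\Gamma\chi_B)^{-1}.
\end{equation}
Here $T$ acts on each component. The block $\KK_{ij}$ has the kernel $K_a(z_i+R\xi,z_j+R\xi')$, with $k_a$ in place of $K_a$ if $i=j$. The operator $T$ is positive definite, has norm at most $\tau$, and commutes with the action of the orthogonal group. Hence there is $c_\tau>0$ such that
\begin{equation}\label{e:polar}
\int_BT\nu\,d\xi=c_\tau\nu\qquad\text{for all constant fields }\nu.
\end{equation}

From now on, $\langle\cdot,\cdot\rangle$ is the $L^2$ pairing on copies of $B$, extended bilinearly to complex fields. Fix distinct points $x,y\in U$ outside the new balls and vectors $\nu,\nu'\in\R^d$. Put
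\[
v_i(\xi):=K_a(z_i+R\xi,x)\nu,\qquad v_i'(\xi):=K_a(z_i+R\xi,y)\nu'.
\]
For $J\subset I$, let $a_J$ be the coefficient in which only the balls indexed by $J$ are added, and let $v_J,v'_J,\KK_J$ be the corresponding restrictions. By \eqref{e:resolvent} and \eqref{e:TT},
\begin{equation}\label{e:response}
\nu^TK_{a_J}(x,y)\nu'=\nu^TK_a(x,y)\nu'-R^d\big\langle v_J,(T^{-1}+R^d\KK_J)^{-1}v_J'\big\rangle.
\end{equation}
As in cluster expansions (see, e.g., \cite{DG}), an alternating sum isolates the scattering paths that visit every ball.

\begin{lemma}\label{l:paths}
If $\#I\ge2$ is even and $\tau R^d\|\KK\|\le1/2$, then
\[
\sum_{J\subset I}(-1)^{\#J}\nu^TK_{a_J}(x,y)\nu'
=\sum_{k\ge\#I}(-R^d)^k\sum\big\langle v_{i_1},T\KK_{i_1i_2}T\cdots\KK_{i_{k-1}i_k}Tv_{i_k}'\big\rangle,
\]
where the inner sum runs over all $(i_1,\dots,i_k)$ with $\{i_1,\dots,i_k\}=I$.
\end{lemma}
\begin{proof}
Expand \eqref{e:response} in a Neumann series. A sequence whose entries form the set $I'$ occurs for every $J\supset I'$. The sum of $(-1)^{\#J}$ over these $J$ is $1$ if $I'=I$ and $0$ otherwise.
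\end{proof}
The terms with $k=\#I$ correspond to the orderings of the balls. If their kernels and the fields $v_i,v'_i$ are constant, then \eqref{e:polar} turns each of them into $c_\tau^k$ times a product of matrices.

\section{Analytic continuation across the gap}\label{s:gap}
We start with two sheets of points in the same hyperplane. Let $q\ge1$ be an integer and put $\theta:=1/(8q^2)$. For $\ell\ge1$, consider the $n:=\ell^{d-1}$ cells $i\in\{1,\dots,\ell\}^{d-1}\times\{0\}$. Given $\alpha,\beta\in\{1,\dots,q\}^n$, place the two points
\[
x_i:=i+\frac{\alpha_i}{4q}e_1,\qquad y_i:=i+\Big(\frac{\beta_i}{4q}+\theta\Big)e_1
\]
in cell $i$. All points belong to the lattice $\theta\Z^{d-1}\times\{0\}$. Points in different cells $i,j$ have distance at least $|i-j|/2$. The distance $|x_i-y_i|<1$ equals $\theta$ if $\alpha_i=\beta_i$ and is at least $1/(8q)$ otherwise. Define a $q^n\times q^n$ matrix by
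\[
H_{\alpha\beta}:=\sum_{(z_1,\dots,z_{2n})}\ \prod_{k=1}^{2n-1}|z_k-z_{k+1}|^{-d},
\]
where the sum runs over all orderings of the $2n$ points.

\begin{lemma}\label{l:H}
There is $q$, depending only on $d$, such that for all $\ell\ge1$ the matrix $H$ has a minor of order $N:=2^n$ and of modulus at least $q^{-nN}$.
\end{lemma}
\begin{proof}
Order the cells so that consecutive ones are neighbors, and visit $x_i$ and then $y_i$ in each cell. This single ordering shows that $H_{\alpha\alpha}\ge H_0:=(2\theta)^{-dn}\ge2$.

An ordering uses each factor $|x_i-y_i|^{-d}\ge1$ at most once. Replace these factors by $1$. Since $|j|^{-d}$ is summable over $\Z^{d-1}\setminus\{0\}$, the weights of all steps from a given point then sum to at most $C_0=C_0(d)\ge1$. With $C_1:=2C_0^2$, we obtain
\[
H_{\alpha\beta}\le2nC_0^{2n-1}\prod_i|x_i-y_i|^{-d}\le C_1^n\prod_i|x_i-y_i|^{-d}.
\]
All row and column sums of $H$ are therefore bounded by $C_1^n(\theta^{-d}+q(8q)^d)^n\le(2C_1\theta^{-d})^n$. Fix $q\ge2^{d+3}C_1$. Schur's test gives $\sigma_1(H)\le(q/4)^nH_0$.

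Let $N'$ be the number of singular values that are at least $H_0/2$. Then
\[
q^nH_0\le\tr H\le\sum_j\sigma_j(H)\le N'(q/4)^nH_0+q^nH_0/2.
\]
Hence $N'\ge4^n/2\ge N$ and $\sigma_N(H)\ge1$. The squares of the minors of order $N$ sum to at least $\prod_{j\le N}\sigma_j(H)^2\ge1$, and there are at most $q^{2nN}$ of them.
\end{proof}

We keep this value of $q$ and place the sheets in $D$. Choose a simple polygonal path in $D$ with vertices $p_0\in D_1$, $p_1,\dots,p_m\in D_2$. Choose coordinates in which $p_0=0$ and $p_1=|p_1|e_d$. By \eqref{e:generic}, there are points $x_*\in D_1$ and $y_*\in D_2$ off the path and vectors $\nu,\nu'$ with
\begin{equation}\label{e:nu}
K_D(0,x_*)\nu=K_D(0,y_*)\nu'=e_d.
\end{equation}
We shall study the response
\[
g(a):=\nu^TK_a(x_*,y_*)\nu'.
\]
Fix $b>0$ with the following properties. The balls of radius $4b$ about $p_0,x_*$ lie in $D_1$, and those about $p_m,y_*$ lie in $D_2$. The path has distance greater than $4b$ from $\partial D\cup\{x_*,y_*\}$. All edges but the first have distance greater than $4b$ from $p_0$.

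Given $\rho,r>0$ and $w\in\R^d$, put $h:=r/\ell$. To the coefficient $a\equiv1$ we add the $2n$ balls of radius $R=h\rho$ with centers $hx_i$ and $w+hy_i$. With $\widehat\KK:=h^d\KK$, we define, using \eqref{e:response},
\begin{equation}\label{e:M}
\begin{split}
M_{\alpha\beta}&:=h^{-d}\rho^{-2nd}\sum_J(-1)^{\#J}g(a_J)\\
&\phantom{:}=-\rho^{d-2nd}\sum_J(-1)^{\#J}\big\langle v_J,(T^{-1}+\rho^d\widehat\KK_J)^{-1}v_J'\big\rangle,
\end{split}
\end{equation}
where $J$ runs over all subsets of the $2n$ balls. If $w=hte_d$, the blocks of $\widehat\KK$ have the kernels
\begin{equation}\label{e:kernel}
K(\zeta-\zeta')+h^dk_D(h\zeta,h\zeta').
\end{equation}
Here each of $\zeta,\zeta'$ is of the form $x_i+\rho\xi$ or $y_i+te_d+\rho\xi$ with $\xi\in B$, and the first term is omitted in diagonal blocks.

For constants $\rho_0,r_0,r_2>0$, we consider three ranges of parameters.
\begin{enumerate}
\item[(a)] $w=hte_d$, and $\rho,r,t$ are complex with $|\rho|\le\rho_0$, $|r|\le r_0$, $|t|\le\theta/6$.
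\item[(b)] $\rho\in[\rho_0/4,\rho_0/2]$ and $r\in[r_0/4,r_0/2]$ are real, $w=hte_d$, and $t$ is complex with $|t-\ell|\le\ell-\theta/48$.
\item[(c)] $\rho,r$ are as in (b), and $w\in\C^d$ has distance at most $r_2$ from the set $\mathcal W\subset\R^d$. This set consists of the segment from $r_0e_d/4$ to $p_1$ and of all points within $b$ of the later edges.
\end{enumerate}

\begin{lemma}\label{l:holo}
There are $\rho_0,r_0,r_2,C>0$, independent of $\ell,\alpha,\beta$, such that in each range $M_{\alpha\beta}$ extends holomorphically to the complex parameters and satisfies $|M_{\alpha\beta}|\le C^n$. At $\rho=r=t=0$, we have $M=c_\tau^{2n}c_d^{2n-1}H$.
\end{lemma}
\begin{proof}
Assume $\rho_0\le\theta/200$. We first show that $\widehat\KK$, $v_i$, and $v_i'$ extend holomorphically, with bounds that are independent of $\ell$ and $\rho_0$.

In (a) and (b), $|h\zeta|\le(\sqrt d+3)r_0$. Choose $r_0$ so small that this number is less than $b$ and that $k_D$, $K_D(\cdot,x_*)$, and $K_D(\cdot,y_*)$ are holomorphic and bounded for complex arguments of this size. This bounds $v_i$ and $v_i'$. The second term of \eqref{e:kernel} contributes at most $Cn\ell^{-d}\le C$ to $\|\widehat\KK\|$.

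For $x\in\R^d\setminus\{0\}$ and $z\in\C^d$ with $|z|\le|x|/3$, we have $|(x+z)^T(x+z)-|x|^2|\le\frac79|x|^2$. Thus $K(x+z)$ is holomorphic in $z$ and bounded by $C|x|^{-d}$. Distinct points of the sheets have distance at least $\theta$, and $|t|+2|\rho|\le\theta/3$ in (a). Schur's test therefore bounds the contribution of the first term of \eqref{e:kernel} in (a). The same argument applies to the blocks within one sheet in (b) and (c).

For the blocks between the sheets in (b), we use the partial Fourier transform of the fundamental solution,
\[
K(x',s)=\int_{\R^{d-1}}\widehat K(\kappa)\,e^{\mathrm i\kappa\cdot x'-s|\kappa|}\,d\kappa\quad(s>0),\qquad|\widehat K(\kappa)|\le C|\kappa|.
\]
This extends $K$ to $\operatorname{Re}s>0$. Fix $\xi,\xi'\in B$ and put $z:=te_d+\rho(\xi'-\xi)$. The first $d-1$ components of $z$ are real and $\operatorname{Re}z_d\ge\theta/100$. The block matrix $[K(y_j-x_i+z)]_{ij}$ is a submatrix of a convolution on $\theta\Z^{d-1}$. Splitting the integral into periods shows that the symbol of this convolution is bounded by
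\[
C\sup_\kappa\sum_{\lambda\in(2\pi/\theta)\Z^{d-1}}|\kappa+\lambda|\,e^{-\theta|\kappa+\lambda|/100}\le C.
\]
Integration over $\xi,\xi'$ gives the required bound.

In (c), first let $w\in\mathcal W$ be real. The balls of the two sheets then have distance at least $r_0/8$ from each other and at least $2b$ from $\partial D\cup\{x_*,y_*\}$. By real analyticity and compactness, $k_D$, the values of $K_D$ between the sheets, and the fields $v_i,v_i'$ extend boundedly to complex shifts of some fixed size $r_2$. The remaining contribution to $\|\widehat\KK\|$ is again at most $Cn\ell^{-d}$.

Now decrease $\rho_0$ until $\tau\rho_0^d\|\widehat\KK\|\le1/2$ in all three ranges. The last sum in \eqref{e:M} is then holomorphic and bounded by $Cn4^n$. This proves the claim in (b) and (c). In (a), the expansion of Lemma~\ref{l:paths} shows that the sum is divisible by $\rho^{(2n-1)d}$. The singularity at $\rho=0$ is therefore removable, and the bound follows from the maximum principle in $\rho$. At $\rho=r=t=0$, only the orderings of the balls contribute, all kernels are constant, and $v_i=v_i'=e_d$ by \eqref{e:nu}. The stated value follows from \eqref{e:plane} and \eqref{e:polar}.
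\end{proof}

We shall move through these ranges with the two-constants theorem \cite[Section~4.3]{Ransford}. Let $\mathcal I\subset(-1,1)$ be a compact interval of positive length, and let $\phi$ be holomorphic in the unit disc with $|\phi|\le1$. The theorem states that $|\phi(z)|\le(\max_{\mathcal I}|\phi|)^{u(z)}$, where $u$ is harmonic off $\mathcal I$, equals $1$ on $\mathcal I$, and vanishes on the unit circle. The function $u$ is positive in the open disc, and comparison with $-\log|z|$ in an annulus gives $u(z)\ge c_{\mathcal I}(1-|z|)$. Consequently,
\begin{equation}\label{e:two}
\max_{\mathcal I}|\phi|\ge|\phi(z)|^{C_{\mathcal I}/(1-|z|)}\qquad\text{for }|z|<1.
\end{equation}

\begin{lemma}\label{l:config}
Let $\ell\ge1$ and $n=\ell^{d-1}$. There are sets $E_{\ell,\lambda}\subset p_0+2bB$ and $E'_{\ell,\mu}\subset p_m+2bB$, $1\le\lambda,\mu\le4^n$, each a union of at most $n$ disjoint closed balls, such that
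\[
\mathbf g_\ell:=\big[g(1+\tau\chi_{E_{\ell,\lambda}\cup E'_{\ell,\mu}})\big]_{\lambda\mu}
\qquad\text{satisfies}\qquad\sigma_{2^{n-1}}(\mathbf g_\ell)\ge e^{-C\ell^d}.
\]
\end{lemma}
\begin{proof}
Let $M'$ be the $N\times N$ submatrix of $M$ with the rows and columns selected in Lemma~\ref{l:H}. By Lemma~\ref{l:holo} and $N!\le2^{nN}$, there is $C_2$ such that $\phi:=C_2^{-nN}\det M'$ satisfies $|\phi|\le1$ in all three ranges. At $\rho=r=t=0$, we have $|\phi|\ge e^{-CnN}$. We shall pass from one range to the next only at real parameters, where all extensions agree with \eqref{e:M}.

In (a), apply \eqref{e:two} with $\mathcal I=[1/4,1/2]$ to the variables $\rho/\rho_0$, $r/r_0$, and $6t/\theta$ in turn. This produces $\rho$ and $r$ as in (b) and some $t\in[\theta/24,\theta/12]$ with $|\phi|\ge e^{-CnN}$. We fix these values of $\rho$ and $r$.

When the disc in (b) is scaled to the unit disc, this $t$ becomes a point $z$ with $1-|z|\ge\theta/(48\ell)$. Hence \eqref{e:two} yields some $t\in[\ell,2\ell]$ with
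\begin{equation}\label{e:det}
|\phi|\ge e^{-C\ell nN}.
\end{equation}
This is the only step in which the exponent loses a factor $\ell$.

We now have $w=se_d$ with $s\in[r_0/4,r_0]$, so $w\in\mathcal W$. Move $w$ parallel to each edge in turn. By (c), $\phi$ is holomorphic in the arc length parameter on the complex $r_2$-neighborhood of a fixed real interval. Map this neighborhood conformally to the unit disc, preserving the real axis, and apply \eqref{e:two} with a terminal piece of the interval of length at most $b/m$. After $j$ moves we have $|w-p_j|\le jb/m$, so all moves stay in $\mathcal W$. Each move multiplies the constant in \eqref{e:det} by a fixed factor. Thus \eqref{e:det} holds for some real $w$ with $|w-p_m|\le b$.

At this point $\sigma_1(M')\le e^{Cn}$ and $|\det M'|\le(\sigma_1(M')\sigma_{N/2}(M'))^{N/2}$. Therefore $\sigma_{N/2}(M')\ge e^{-C\ell n}=e^{-C\ell^d}$.

Let $\lambda$ enumerate the $4^n$ pairs $(\alpha,J_1)$ of a row of $M'$ and a subset of the balls of the first sheet. Let $E_{\ell,\lambda}$ be the union of those balls. Define $\mu$ and $E'_{\ell,\mu}$ in the same way from the columns and the second sheet. By \eqref{e:M},
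\[
M'=h^{-d}\rho^{-2nd}\,L\,\mathbf g_\ell\,L^T,
\]
where the rows of $L$ have disjoint supports and $2^n$ entries $\pm1$ each. Since $\|L\|^2=2^n$, $h\ge r_0/(4\ell)$, and $\rho\ge\rho_0/4$, the assertion follows.
\end{proof}

\section{Markers and averaging}\label{s:markers}
The rows and columns of $\mathbf g_\ell$ are indexed by configurations, and averaging would normally erase these indices. We therefore attach to each configuration one more ball, whose position records the index. A suitable test function detects this marker and gives zero on all other configurations.

\begin{theorem}\label{t:lower}
There is a random coefficient with independent inclusions, all of whose realizations are two-phase coefficients, such that
\[
\rank_\delta F\ge\exp\big(c|\log\delta|^{1-1/d}\big)\qquad\text{for all sufficiently small }\delta>0.
\]
\end{theorem}
\begin{proof}
Let $R_\ell:=e^{-\Lambda\ell^d}$ with a large constant $\Lambda$, and write $n=\ell^{d-1}$. For $1\le\lambda\le4^n$, let $B_{\ell,\lambda}$ and $B'_{\ell,\lambda}$ be the closed balls of radius $R_\ell$ about $x_*+5\lambda R_\ell e_1$ and $y_*+5\lambda R_\ell e_1$. For fixed $\ell$, the doubled balls are disjoint, and their points have distance between $3R_\ell$ and $7\cdot4^nR_\ell$ from $x_*$ or $y_*$. Note that $(\ell+1)^d-\ell^d\ge(\ell+1)^{d-1}$. For large $\Lambda$, the doubled balls of all levels are therefore disjoint and lie within $b$ of $x_*$ or $y_*$.

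Draw $(\ell,\lambda)$ with probability $2^{-\ell}4^{-n}$, let $(\ell',\mu)$ be an independent copy, and set
\[
\tilde a:=1+\tau\chi_{E_{\ell,\lambda}\cup B_{\ell,\lambda}}+\tau\chi_{E'_{\ell',\mu}\cup B'_{\ell',\mu}},\qquad\Ab:=\tilde aI.
\]
This coefficient has independent inclusions.

Now fix a level $\ell$. By rescaling a fixed function, choose a smooth $\eta_\lambda$ that is supported in the double of $B_{\ell,\lambda}$ and satisfies $\nabla\eta_\lambda=\nu$ on $B_{\ell,\lambda}$. The functions $f_\lambda:=\Delta\eta_\lambda$ are orthogonal and have norms at most $CR_\ell^{d/2-1}\le C$. Define $\eta'_\mu$ and $f'_\mu$ in the same way from $B'_{\ell,\mu}$ and $\nu'$. Put $Q_\lambda:=\chi_{B_{\ell,\lambda}}\nu$ and $Q'_\mu:=\chi_{B'_{\ell,\mu}}\nu'$. Let $\mathbf 1_\lambda$ and $\mathbf 1'_\mu$ indicate the events that $(\ell,\lambda)$ is drawn in $D_1$ and that $(\ell,\mu)$ is drawn in $D_2$.

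The only ball that can meet the support of $\eta_\lambda$ is its own marker. Hence, for every realization and all $v\in V$,
\[
(f_\lambda,v)=-(\tilde a\nabla\eta_\lambda,\nabla v)+\tau\mathbf 1_\lambda(Q_\lambda,\nabla v).
\]
The analogous identity for $f'_\mu$ gives $\nabla\Opb^{-1}f'_\mu=-\nabla\eta'_\mu+\tau\mathbf 1'_\mu\Gamma_{\tilde a}Q'_\mu$. Take $v=\Opb^{-1}f_\mu'$. Since $\eta_\lambda$ and $\eta'_\mu$ have disjoint supports, we obtain
\begin{equation}\label{e:select}
(f_\lambda,\Opb^{-1}f'_\mu)=\mathbf 1_\lambda\mathbf 1'_\mu\,\tau^2(Q_\lambda,\Gamma_{\tilde a}Q'_\mu).
\end{equation}

Suppose that both events occur. Apply \eqref{e:resolvent} and \eqref{e:TT} to the two markers, with the background $a=1+\tau\chi_{E_{\ell,\lambda}\cup E'_{\ell,\mu}}$. This background equals $1$ within $2b$ of $x_*$ and $y_*$. By \eqref{e:ka} and interior estimates for harmonic functions, $\|\KK\|\le C$, and the kernel of $\KK_{12}$ equals $K_a(x_*,y_*)+\mathcal O(4^nR_\ell)$. Therefore
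\begin{align*}
\tau^2(Q_\lambda,\Gamma_{\tilde a}Q'_\mu)=-R_\ell^d\langle\nu,\TT_{12}\nu'\rangle
&=R_\ell^{2d}\big(\langle T\nu,\KK_{12}T\nu'\rangle+\mathcal O(R_\ell^d)\big)\\
&=R_\ell^{2d}\big(c_\tau^2g(a)+\mathcal O(4^nR_\ell)\big),
\end{align*}
with constants independent of $\ell,\lambda,\mu$, and $\Lambda$. Taking expectations in \eqref{e:select} yields
\[
\big[(f_\lambda,Ff'_\mu)\big]_{\lambda\mu}=4^{-\ell}16^{-n}R_\ell^{2d}\,(c_\tau^2\mathbf g_\ell+\mathbf e_\ell),\qquad\|\mathbf e_\ell\|\le C16^nR_\ell.
\]
Fix $\Lambda$ so large that, for all $\ell$, the error $\|\mathbf e_\ell\|$ is at most $c_\tau^2/2$ times the lower bound of Lemma~\ref{l:config}. With \eqref{e:test}, we conclude that
\[
\sigma_{2^{n-1}}(F)\ge e^{-C\ell^d}\qquad\text{for all }\ell\ge1.
\]
Given $\delta$, take the largest $\ell$ with $e^{-C\ell^d}>\delta$. Then $\rank_\delta F\ge2^{n-1}$ and $n\simeq|\log\delta|^{1-1/d}$.
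\end{proof}

\begin{remark}\label{r:H}
Consider a hierarchical matrix on a quasi-uniform mesh of width comparable to $\delta$, and suppose that $D_1\times D_2$ lies in one of its far-field blocks, stored as a product of two dense factors. To approximate $\Op^{-1}$ to accuracy $\delta$ for the medium of Theorem~\ref{t:lower}, this block alone needs at least $c\delta^{-d}\exp(c|\log\delta|^{1-1/d})$ numbers. For small $\delta$, this exceeds $\delta^{-d}$ times any power of $|\log\delta|$. For $d=2,3$, it thus exceeds the size of the whole sparse matrix of \cite{FP}.
\end{remark}

\section{Dependent coefficients}\label{s:dep}
A coefficient has \emph{range of dependence} $\varepsilon$ if its restrictions to any two open sets at distance at least $\varepsilon$ are independent. For small $\varepsilon$, this makes $\Ab|_{D_1}$ and $\Ab|_{D_2}$ independent. Nevertheless, Theorem~\ref{t:upper} does not extend to this class, because a chain of independent links can carry an index from $D_1$ to $D_2$. That theorem serves here to discard all broken chains.

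\begin{theorem}\label{t:range}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For each sufficiently small $\delta>0$, some random two-phase coefficient with range of dependence $\varepsilon$ satisfies $\rank_\delta F\ge\delta^{-c_\varepsilon}$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\varepsilon$. Choose distinct points $p_0\in D_1$, $p_1,\dots,p_m\in D_2$ in $D$ with $m\ge2$ and $|p_k-p_{k-1}|<\varepsilon/2$. Define
\[
\Theta:=\sum_\pi e_d^TK_D(p_0,p_{\pi(1)})K(e_1)K_D(p_{\pi(1)},p_{\pi(2)})\cdots K(e_1)K_D(p_{\pi(m-1)},p_m)e_d,
\]
where $\pi$ runs over the permutations of $\{1,\dots,m-1\}$. This is a real-analytic function on the connected set of tuples of distinct points of $D$. By \eqref{e:plane}, it is positive on sufficiently small dilates of a configuration in a hyperplane orthogonal to $e_d$. After a small perturbation of the points, we may thus assume $\Theta\ne0$. Fix $0<b<\varepsilon/8$ such that $|\Theta|\ge c$ whenever each point is moved by at most $b$. We also require the balls $O_k:=p_k+2bB$ to have disjoint closures in $D$, with $O_0\subset D_1$ and $O_m\subset D_2$.

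Let $N$ be large and $p_{k,i}:=p_k+(bi/N)e_1$ for $1\le i\le N$. Let $R\ll s\ll1/N$ be chosen below. Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,N\}$. Link $k$ consists of the two balls of radius $R$ about $p_{k-1,i_k}+se_1$ and $p_{k,i_k}$. Let $\Ab$ be the two-phase coefficient formed by these $2m$ balls. The index $i_k$ affects only $O_{k-1}\cup O_k$, a set of diameter less than $\varepsilon$. Hence $\Ab$ has range of dependence $\varepsilon$.

For $J\subset\{1,\dots,2m\}$, let $F_J$ be the block obtained by keeping only the balls indexed by $J$. Suppose that $J$ omits a ball of link $k$. Then no index affects both $\bigcup_{j<k}O_j$ and $\bigcup_{j\ge k}O_j$, so these two sets are independent inclusions. By Theorem~\ref{t:upper}, for any fixed $C$,
\begin{equation}\label{e:broken}
\rank_{N^{-C}}F_J=o(N)\qquad\text{for every proper subset }J.
\end{equation}

Let $f_i$ and $f'_j$ be the derivatives in the direction $-e_d$ of radial mollifiers of radius $s/2$ about $p_{0,i}$ and $p_{m,j}+se_1$. By the mean value property, testing the solution operator of a realization $a$ with $f_i,f_j'$ gives $e_d^TK_a(p_{0,i},p_{m,j}+se_1)e_d$. Apply Lemma~\ref{l:paths} and freeze the kernels at the centers of the balls. The kernels and their gradients are $\mathcal O(s^{-d-1})$, so
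\[
\sum_J(-1)^{\#J}(f_i,F_Jf'_j)=(c_\tau R^d)^{2m}\big(\E[\mathcal H]+\mathcal O(Rs^{-C})\big).
\]
Here $\mathcal H$ is the sum of $e_d^TK_D(z_0,z_1)\cdots K_D(z_{2m},z_{2m+1})e_d$ over all orderings $z_1,\dots,z_{2m}$ of the centers, with the two test points as $z_0$ and $z_{2m+1}$.

Put $i_0:=i$ and $i_{m+1}:=j$. Each $O_k$ contains exactly two of the points, and their distance is $s$ if $i_k=i_{k+1}$. All other distances are at least $b/(2N)$. A path can thus have $m+1$ steps of length $s$ only if all indices agree. Such a path visits the pairs in $O_1,\dots,O_{m-1}$ in some order and traverses each in one of two directions. Consequently,
\[
s^{d(m+1)}\mathcal H=2^{m-1}c_d^2\,\Theta(p_{0,i},\dots,p_{m,i})\,\mathbf 1_{\{i_0=\dots=i_{m+1}\}}+\mathcal O(sN^C).
\]
The expectation of the first term is a diagonal matrix with entries of modulus at least $cN^{-m}$. Choose first $s$ and then $R$ as sufficiently large fixed powers of $1/N$, so that the error terms are negligible in the spectral norm. By \eqref{e:test}, $\sigma_N(\sum_J(-1)^{\#J}F_J)\ge N^{-C}$. Now \eqref{e:subadd} and \eqref{e:broken} give $\rank_{N^{-C-1}}F\ge N/2$ for large $N$, which proves the theorem.
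\end{proof}

We finally drop all assumptions on the distribution. The upper bound below iterates the Caccioppoli inequality as in \cite{BH}, but estimates a trace norm, which survives averaging. The lower bound uses the invariance of the equation under changes of variables, an observation of Tartar recorded in \cite{KV}.

\begin{theorem}\label{t:general}
Every random coefficient satisfies $\rank_\delta F\le C\delta^{-d/(d+2)}$ for all sufficiently small $\delta>0$. For each such $\delta$, some matrix-valued random coefficient satisfies $\rank_\delta F\ge c\delta^{-d/(d+2)}$.
\end{theorem}
\begin{proof}
Fix a realization. For open $O\subset D$, let $Z(O)\subset H^1(O)$ be the space of solutions of the homogeneous equation in $O$. Let $O'\Subset O''\Subset O$. Caccioppoli's inequality bounds the $H^1(O')$ norm of a solution by its $L^2(O'')$ norm. Hence the restriction $Z(O)\to Z(O')$, like the restriction $H^1(O)\to L^2(O'')$, has singular values at most $Cj^{-1/d}$. Writing it as a product of $d+1$ such restrictions improves this to $Cj^{-1-1/d}$. Its trace norm is thus bounded uniformly in the realization.

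Take a Cartesian grid of small width $h$. Let $U_i$ be the union of the cells that meet $D_i$, and let $\Pi$ be the cellwise mean. Choose $O'\Subset O$, independently of $h$, with $U_1\subset O'$ and $O\cap U_2=\emptyset$. By Poincar\'e's inequality, both $\Opb^{-1}(1-\Pi)\colon L^2(U_2)\to Z(O)$ and $1-\Pi\colon Z(O')\to L^2(U_1)$ have norm at most $Ch$. So $(1-\Pi)\chi_{U_1}\Opb^{-1}\chi_{U_2}(1-\Pi)$ has trace norm at most $Ch^2$, and so has its expectation. The latter differs from $\chi_{U_1}\Op^{-1}\chi_{U_2}$ by an operator of rank at most $Ch^{-d}$. Therefore
\[
\rank_\delta F\le Ch^{-d}+Ch^2/\delta,
\]
and $h=\delta^{1/(d+2)}$ gives the upper bound.

By \eqref{e:generic}, there are vectors $\nu,\nu'$ and balls in $D_1$ and $D_2$ on whose product $\nu^TK_D\nu'\ge c$. In these balls choose $N\simeq h^{-d}$ disjoint balls $z_i+hB$ and $z_i'+hB$, respectively. Fix $0\ne\psi\in C_c^\infty(B)$, let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{0,1\}$, and put
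\[
\Psi(x):=x+h\sum_i\xi_i\Big(\psi\Big(\frac{x-z_i}h\Big)\nu+\psi\Big(\frac{x-z_i'}h\Big)\nu'\Big).
\]
If $\|\nabla\psi\|_{L^\infty}$ is small, then $\Psi$ is a diffeomorphism of $D$, and $\Ab:=\det(\mathrm D\Psi)(\mathrm D\Psi)^{-1}(\mathrm D\Psi)^{-T}$ obeys the ellipticity bounds. The Green's function of this coefficient is $G(\Psi(x),\Psi(y))$.

Let $f_i:=h^{-d/2}(\Delta\psi)((\cdot-z_i)/h)$ and define $f'_j$ likewise at $z_j'$. These functions annihilate harmonic functions. Hence $(f_i,\Opb^{-1}f'_j)=\xi_i\xi_j\mathbf b_{ij}$, where $\mathbf b_{ij}$ is the value for the realization with $\xi_1=\dots=\xi_N=1$. It follows that
\[
\big[(f_i,Ff'_j)\big]_{ij}=\tfrac14\mathbf b+\tfrac14\diag(\mathbf b_{ii}).
\]
Since $\Delta\psi$ is orthogonal to affine functions, Taylor expansion of $G$ gives
\[
\mathbf b_{ii}=h^{d+2}\big(\|\nabla\psi\|_{L^2}^4\,\nu^TK_D(z_i,z_i')\nu'+\mathcal O(h)\big)\ge ch^{d+2}.
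\]
The matrix $\mathbf b$ comes from a deterministic coefficient that equals $I$ outside $D_1\cup D_2$. Theorem~\ref{t:upper} and \eqref{e:test} thus give $\rank_{h^{d+3}}\mathbf b=o(N)$. By \eqref{e:subadd} and \eqref{e:test}, $\rank_{ch^{d+2}}F\ge N/2$ for small $h$. The choice $h\simeq\delta^{1/(d+2)}$ proves the lower bound.
\end{proof}

The best exponent $c_\varepsilon$ in Theorem~\ref{t:range} is not determined here; Theorem~\ref{t:general} only shows that it is at most $d/(d+2)$. Moreover, our examples are not stationary and contain arbitrarily fine structure. They leave open how the far-field ranks of the i.i.d.\ checkerboards used in the experiments of \cite{FP} behave uniformly in the cell size.

\end{document}
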